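# Guaranteed performance regions without memory or a clock

Claude

*Autonomous unpublished manuscript*

**Keywords:** Markov models, stochastic games, approachability, feedback

## Abstract

A user of a shared Markovian system wants his time-average performance vector to approach a given set, whatever the other users do. He sees the state of the system and a gauge showing the current average. He remembers nothing, and does not know how long he has been playing. Can he still approach every approachable set? We show that he can, for closed sets in finite irreducible stochastic games and for closed convex sets in all finite stochastic games. Blackwell's rule of steering towards the nearest point may fail here, and we replace it by a randomized rule based on a fixed order of priority. The same rule works when the gauge errs by $o((\log t)/t)$ at time $t$. This is the exact worst-case threshold: for one non-convex planar target, errors of size $c(\log t)/t$ defeat every rule without memory or clock, for every $c>0$.

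## 1. Introduction

Think of a device which regulates one user's access to a computer system. Its inputs are the state of the system and a gauge displaying the user's average response times. Its output is a possibly random action, read from a fixed table. It has no register and no timer, and the gauge may lag slightly. Which performance regions can such a device guarantee?

For a system with one state and an exact gauge, the answer is classical. Blackwell's strategy [BL3] uses only the current average, which it steers towards the nearest point of the target. Hou [HO5] and Spinat [SP14] showed that every approachable closed set contains a set to which this strategy applies.

Shimkin and Shwartz [SS12] extended Blackwell's theorem to irreducible stochastic games. Their strategy needs a register: the average is recorded at each visit to a fixed state, and the recorded value governs play until the next visit. Later work changed the schedule. Milman [MI10] holds policies fixed over growing windows. Kamal [KA7], for convex targets, holds them for durations computed from the date. Kalathil, Borkar and Jain [KB6] update at every stage, in games where the opponent sees the user's current action. Their main theorem concerns convex targets, and they also give sufficient conditions for non-convex ones.

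We ask whether the register can be discarded without putting a clock in its place. Redistributing payoffs among the states may leave all long-run averages unchanged, and yet displace the running average by a state-dependent amount of order $1/t$. A user who knew $t$ could subtract this displacement. Without $t$, it acts as a measurement error. Near a point with two nearest points in the target, it can make him alternate forever between two good policies whose combination is bad.

We prove that neither register nor clock is needed, for closed targets in irreducible games and for closed convex targets in all finite games. Our rule survives adversarial gauge errors of size $o((\log t)/t)$, and we show that this order cannot be improved in general. Convergence is almost sure and uniform over the opponent's strategies, as in [SS12]. We do not obtain a polynomial rate.

The rule uses overlapping regions ordered by priority. This idea comes from the patchy feedbacks of Ancona and Bressan [AB1] in deterministic control. Those feedbacks tolerate measurement errors of small total variation [AB2]. Tolerance of arbitrary small errors is tied to the existence of a smooth Lyapunov function [LS8], and is otherwise obtained by sampling and holding, which requires memory [SO13]. The new point here is that priority combined with a little randomization makes chattering die out by itself.

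Section 2 fixes the model and Section 3 states the results. Two auxiliary propositions occupy Section 4, and the theorems are proved in Section 5. Section 6 lists what remains open.

## 2. The Model

A finite stochastic game between P1 (the user) and P2 (the opponent) consists of:

(i) a finite state space $S$ and an initial state $z$;

(ii) finite action sets $I$ and $J$;

(iii) transition probabilities $p(s'\mid s,i,j)$;

(iv) a payoff function $A:S\times I\times J\to\mathbf R^m$.

At stage $t=0,1,\dots$ the players simultaneously choose $i_t$ and $j_t$. The payoff is $A_t=A(s_t,i_t,j_t)$, and the next state has law $p(\cdot\mid s_t,i_t,j_t)$. General strategies $\sigma$ of P1 and $\gamma$ of P2 may depend on the whole history $h_t=(s_0,i_0,j_0,\dots,s_t)$. Put
$$\bar\alpha_t=\frac1t\sum_{n<t}A_n ,$$
and let $d(Q,\alpha)$ be the Euclidean distance from $\alpha$ to a set $Q$. Except in the Example below, we scale payoffs so that $|A|\le1$.

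For a unit vector $\lambda$ and $0<\beta<1$, let $v_\beta(s,\lambda)$ be the value from state $s$ of the scalar game in which P1 *minimizes* $E\sum_t\beta(1-\beta)^t\langle\lambda,A_t\rangle$. As $\beta\to0$, it converges to the value of the long-run average game [MN9]. Define
$$w(\lambda)=\max_s\lim_{\beta\to0}v_\beta(s,\lambda).$$
Both $v_\beta$ and $w$ are bounded by $1$ in absolute value and are $1$-Lipschitz in $\lambda$. The game has *state-independent values* if, for every $\lambda$, the limit does not depend on $s$.

The game is *irreducible* if every pair $(f,g)$ of stationary strategies induces an irreducible chain. Let $R(f,g)$ then be the long-run average payoff vector. By [HK4], an irreducible game has state-independent values, and
$$w(\lambda)=\min_f\max_g\langle\lambda,R(f,g)\rangle .\tag{2.1}$$
Irreducibility is assumed only where stated.

## 3. Feedback Approachability: Definitions and Main Results

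A *feedback* is any function $\varphi(s,\alpha)$ from $S\times\mathbf R^m$ to probability vectors on $I$. Let $e=(e_t)$ be a non-negative sequence. An *$e$-gauge* is a sequence of functions $\hat\alpha_t=\hat\alpha_t(h_t)$, with $\hat\alpha_0=0$, such that after every history
$$|\hat\alpha_t-\bar\alpha_t|\le e_t/t,\qquad t\ge1 .$$
P1 uses $\varphi$ by drawing $i_t$ from $\varphi(s_t,\hat\alpha_t)$. For instance, a gauge delayed by $D$ stages is an $e$-gauge with $e_t=2D$.

**Definition.** A strategy $\sigma$ *approaches* $Q$ if for every $\varepsilon>0$ there is a $t_0$ such that, for all $\gamma$,
$$P\Big\{\sup_{t\ge t_0}d(Q,\bar\alpha_t)>\varepsilon\Big\}<\varepsilon .\tag{3.1}$$
If such a strategy exists, $Q$ is *approachable*. A feedback *approaches $Q$ with tolerance $e$* if $t_0$ can be chosen so that (3.1) holds for all $\gamma$ and all $e$-gauges. □

The first notion is that of [SS12]. The second reduces to it when $e\equiv0$.

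**Condition B.** The set $Q$ is non-empty and closed, and every $\alpha\notin Q$ has a nearest point $y\in Q$ such that
$$w(\lambda)\le\langle\lambda,y\rangle,\qquad\text{where }\lambda=\frac{\alpha-y}{|\alpha-y|}.$$

By (2.1), in irreducible games this is the hypothesis of Theorem 1 of [SS12]. It says that some stationary $f^*(\alpha)$ keeps $R(f^*(\alpha),g)$ in the half-space $\{x:\langle\lambda,x-y\rangle\le0\}$ for all $g$. The obvious feedback is to play $f^*(\bar\alpha_t)$ at every stage. It can fail for every choice of $f^*$.

**Example.** The state moves deterministically round the cycle $0\to1\to2\to0$, starting at $0$. Let $I=J=\{-1,1\}$, $Q=\{(a,b):b\le|a|\}$, and
$$A(0,i,j)=(-1,2),\quad A(1,i,j)=(3+j,\ ij),\quad A(2,i,j)=(-2+j,\ -2+ij).$$
The constants cancel over a cycle. With bars denoting mean actions in states 1 and 2,
$$R(f,g)=\tfrac13(\bar j_1+\bar j_2,\ \bar i_1\bar j_1+\bar i_2\bar j_2).$$
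Hence Condition B holds. At a point with $b>|a|>0$, separation forces $i=\operatorname{sgn}a$ in both states.

Let P2 play $-1$ in state 1 and $+1$ in state 2. The cumulative payoff on entering these states is $(-1,2+\Sigma)$ and $(1,2+\Sigma)$ respectively, where $\Sigma$ is the sum of the products $ij$ paid so far. While $\Sigma\ge0$, the rule prescribes $i=j$, which increases $\Sigma$. Therefore $\bar\alpha_t\to(0,2/3)\notin Q$.

A little noise does not repair this. If the prescribed action has probability at least $q>1/2$, comparison with a biased random walk shows that, with positive probability, $\Sigma$ stays non-negative and grows linearly. □

The remedy is to choose the aiming point by priority. For a set $Q$ satisfying Condition B, put
$$\rho_1=3,\qquad \delta_n=10^{-5}\rho_n^3,\qquad \rho_{n+1}=\rho_n-\delta_n ,$$
so that $\rho_n\downarrow0$. *Round $n$* consists of the open balls of radius $\rho_n$ centred at the points of a finite $\delta_n$-net in $Q\cap\{|y|\le3\}$. List the balls round after round, in any order within a round, as $B_1,B_2,\dots$. Let $y_k$ and $r_k$ be the centre and radius of $B_k$, and write $\lambda_k(\alpha)=(\alpha-y_k)/|\alpha-y_k|$.

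Let $f_k(\cdot,\mu)$ be the stationary strategy supplied by Proposition 4.1 below, with $\varepsilon=r_k/5$. It is nearly optimal in direction $\mu$ and gives every action positive probability.

**Theorem 1.** *In any finite stochastic game, let $Q$ satisfy Condition B. Define*
$$\varphi^*(s,\alpha)=f_k(s,\lambda_k(\alpha)),\qquad\text{where $B_k$ is the last ball on the list containing }\alpha .$$
*If there is no last such ball, let $\varphi^*(s,\alpha)$ be uniform. Then, from every initial state, $\varphi^*$ approaches $Q$ with every tolerance $e_t=o(\log t)$.*

The feedback does not depend on $e$. Outside any $\varepsilon$-neighbourhood of $Q$ it takes only finitely many values. The next theorem shows that feedbacks of this form lose nothing.

**Theorem 2.** *Let $Q$ be a closed set in a finite stochastic game. Assume that either*

*(a) the game has state-independent values (for example, it is irreducible), or*

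*(b) $Q$ is convex.*

*Then $Q$ is approachable if and only if some feedback approaches it with every tolerance $e_t=o(\log t)$.*

To see that the logarithm is sharp, consider the one-state game with
$$I=\{1,2\},\qquad J=\{(\xi,\zeta)\in\{-1,0,1\}^2:\xi+\zeta\ge0\},$$
$$A(1,(\xi,\zeta))=(\xi,0),\qquad A(2,(\xi,\zeta))=(0,\zeta).\tag{3.2}$$
Here P1 chooses which coordinate moves, and P2 chooses how.

**Theorem 3.** *In the game (3.2), the boundary $Q$ of the non-negative quadrant satisfies Condition B. However:*

*(a) If $\liminf e_t/\log t>0$, no feedback approaches $Q$ with tolerance $e$.*

*(b) A feedback which approaches $Q$ with tolerance $e_t\equiv4$ can be neither pure nor continuous on the open positive quadrant.*

Part (a) assumes no regularity of the feedback. By part (b), both randomization and discontinuities away from $Q$ are unavoidable in Theorem 1.

## 4. Preparatory Results

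We use two standard facts. The first is Azuma's inequality: a submartingale starting at $0$, with increments bounded by $C$, is at most $-x$ at time $n$ with probability at most $\exp(-x^2/2nC^2)$.

The second is Shapley's equation [SH11]. With $\psi_\lambda(s)=(1-\beta)v_\beta(s,\lambda)/\beta$, it says that the matrix game
$$G^\lambda_s(i,j)=\langle\lambda,A(s,i,j)\rangle+\sum_{s'}p(s'\mid s,i,j)\psi_\lambda(s')-\psi_\lambda(s)\tag{4.1}$$
has value $v_\beta(s,\lambda)$. Note that $|\psi_\lambda|\le1/\beta$. The entries of $G_s^\lambda$ are bounded by $2/\beta$ in absolute value and are $(2/\beta)$-Lipschitz in $\lambda$.

**Proposition 4.1.** *For each $\varepsilon\in(0,1)$ there are $\beta,\eta>0$ and mixed actions $f(s,\mu)$, indexed by states and unit vectors, with the following properties. The map $f$ takes finitely many values, every action has probability at least $\eta$, and*
$$\sum_i f(s,\mu)_i\,G_s^\lambda(i,j)\le w(\lambda)+\varepsilon\tag{4.2}$$
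*for all $s,j$ and all unit vectors with $|\mu-\lambda|\le\eta$.*

*Proof.* By compactness of the sphere and the common Lipschitz bound, we can choose $\beta$ with $v_\beta(s,\lambda)\le w(\lambda)+\varepsilon/2$ for all $s,\lambda$. Put $\theta=\varepsilon\beta/20$. Partition the sphere into finitely many cells of diameter at most $\theta$, and pick a point in each.

If $\nu$ is the point picked in the cell of $\mu$, let $f(s,\mu)$ play optimally in $G^\nu_s$ with probability $1-\theta$, and uniformly otherwise. When $|\mu-\lambda|\le\theta$ we have $|\nu-\lambda|\le2\theta$. The left side of (4.2) is then at most
$$v_\beta(s,\nu)+4\theta/\beta+4\theta/\beta\le v_\beta(s,\lambda)+10\theta/\beta\le w(\lambda)+\varepsilon .$$
Take $\eta=\theta/|I|$. □

Now let $Q$ satisfy Condition B. If $0\notin Q$, the condition at $\alpha=0$ gives $-1\le w(\lambda)\le-|y|$. Thus $d(Q,0)\le1$ in all cases. Every $\alpha$ with $|\alpha|\le1$ therefore has $d(Q,\alpha)\le2$, and its nearest points have norm at most $3$. It follows that

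$$\text{each round $n$ has a centre within } d(Q,\alpha)+\delta_n \text{ of } \alpha.\tag{4.3}$$

The next proposition shows that the centre of the last ball is a good aiming point, with some room for error.

**Proposition 4.2.** *Let $B_k$ belong to round $n$, and let $|\alpha|\le1$. Suppose that $|\alpha-y_k|\le r_k+\delta_n$, and that $|\alpha-y_l|\ge r_l-\delta_n$ for every ball $B_l$ of round $n+1$. Then $\lambda=\lambda_k(\alpha)$ satisfies*
$$w(\lambda)+r_k/5\le\langle\lambda,\alpha\rangle-r_k/2 .\tag{4.4}$$

*Proof.* Write $y=y_k$, $r=|\alpha-y|$ and $\delta=4\delta_n$. By (4.3), $d(Q,\alpha)\ge\rho_n-3\delta_n$. Hence
$$0.999\,r_k\le r\le4,\qquad d(Q,\alpha)\ge r-\delta,\qquad \delta\le r^3/12800 .$$
The midpoint $\alpha'=(\alpha+y)/2$ lies outside $Q$. Let $y'$ and $\lambda'$ be given by Condition B at $\alpha'$. Since $|\alpha'-y'|\le r/2$, the parallelogram identity gives
$$|\alpha-y'|^2+|y-y'|^2=2|\alpha'-y'|^2+r^2/2\le r^2 .$$
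As $|\alpha-y'|\ge r-\delta$, we get $|y-y'|\le\sqrt{2r\delta}$.

The vectors $\lambda$ and $\lambda'$ are the directions of $\alpha'-y$ and $\alpha'-y'$, so $|\lambda-\lambda'|\le4|y-y'|/r$. Using $w(\lambda')\le\langle\lambda',y'\rangle$ and $|y|\le3$,
$$w(\lambda)-\langle\lambda,y\rangle\le|y-y'|+4|\lambda-\lambda'|\le20\sqrt{2\delta/r}\le r/4 .$$
Finally $\langle\lambda,y\rangle=\langle\lambda,\alpha\rangle-r$, which yields (4.4). □

## 5. Proofs of the Main Results

### Proof of Theorem 1

Fix $\varepsilon>0$ and $e_t=o(\log t)$. Constants and error terms below may depend on these, on the game and on $\varphi^*$. They never depend on P2's strategy, the gauge or the history.

**(i) A Lyapunov function.** Choose a round of radius $\rho<\varepsilon$, and let $N_0$ be the number of balls in earlier rounds. Choose $N$ with $r_N\le\rho/4$. Set
$$c=r_N/2,\qquad M=8/c\ge64/\rho,\qquad\Theta=M^{N_0},$$
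$$V(\alpha)=\sum_{k\le N}M^k\,(r_k-|\alpha-y_k|)^+ .$$

Let $|\alpha|\le1$. If $d(Q,\alpha)\ge\varepsilon$, only the terms $k\le N_0$ contribute. If $d(Q,\alpha)<\rho/3$, then by (4.3) some ball of the chosen round contributes at least $M^{N_0+1}\rho/2$. Consequently
$$d(Q,\alpha)\ge\varepsilon\ \Rightarrow\ V(\alpha)\le6\Theta,\qquad\quad V(\alpha)<32\Theta\ \Rightarrow\ d(Q,\alpha)\ge\rho/3 .\tag{5.1}$$

Parts (ii)–(iv) establish the following estimate. For all large $T$, with $\ell=\lfloor T^{1/4}\rfloor$,
$$E\big[V(\bar\alpha_{T+\ell})-V(\bar\alpha_T)\mid h_T\big]\ge\ell/T\qquad\text{whenever }d(Q,\bar\alpha_T)\ge\rho/3 .\tag{5.2}$$

**(ii) Clear and ambiguous stages.** Condition on such a history $h_T$. Write $\alpha=\bar\alpha_T$ and $\lambda_k=\lambda_k(\alpha)$. For $k\le N$ and $T\le t\le T+\ell$, define the linearized depth in $B_k$:
$$D_k(t)=T(r_k-|\alpha-y_k|)-\sum_{n=T}^{t-1}\langle\lambda_k,A_n-\alpha\rangle .$$
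Its increments are bounded by $2$. We have $\bar\alpha_t-\alpha=t^{-1}\sum_{n=T}^{t-1}(A_n-\alpha)$ and $|\alpha-y_k|\ge\rho/3$. Taylor's formula therefore gives
$$T(r_k-|\bar\alpha_t-y_k|)=D_k(t)+O(\ell^2/T).\tag{5.3}$$

Put $L=1+\max_{t\le2T}e_t$, so that $L=o(\log T)$. For large $T$, the reading $\hat\alpha_t$ lies in $B_k$ if $D_k(t)>L$, and outside $B_k$ if $D_k(t)<-L$.

Also $\hat\alpha_t=\alpha+o(1)$. So the reading lies in a ball of the first round, by (4.3), and in no ball of index above $N$. In particular, throughout the block every action has probability at least $\eta$, the least of the constants attached to $f_1,\dots,f_N$ by Proposition 4.1.

Define the *rank* of stage $t$ as
$$k(t)=\max\{k\le N:D_k(t)\ge-L\}.$$
Call the stage *clear* if $D_{k(t)}(t)>L$, and *ambiguous* otherwise. Since $L\ge1$ and depths move by at most $2$:

(R) The rank cannot fall immediately after a clear stage. A stage at which the rank has just risen is ambiguous.

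Suppose $k$ is the rank of some stage. Then $|\alpha-y_k|\le r_k+(L+2\ell)/T$, and $|\alpha-y_l|\ge r_l-2\ell/T$ for all $l>k$. For large $T$, Proposition 4.2 thus applies to $k$ and $\alpha$. Let $\psi_k$ be the function $\psi_{\lambda_k}$ for the discount rate attached to $f_k$, and put
$$\tilde D_k(t)=D_k(t)-\psi_k(s_t).$$
By (4.2) and (4.4),
$$E\big[\tilde D_k(t+1)-\tilde D_k(t)\mid h_t\big]\ge c\tag{5.4}$$
at any stage where P1 plays $f_k(s_t,\mu)$ with $|\mu-\lambda_k|\le\eta$. At a clear stage of rank $k$, the last ball containing the reading is $B_k$, and $\lambda_k(\hat\alpha_t)=\lambda_k+o(1)$. So (5.4) holds at every such stage.

**(iii) Ambiguous stages are rare.** Let $Z$ be the number of ambiguous stages in $[T,T+\ell)$. Put $b=\lceil CL\rceil$, where $C$ is a large constant.

Consider an ambiguous stage $t$ of rank $k$. Let $\tau$ be the first later stage of rank above $k$, or $T+\ell$ if there is none. We claim that
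$$P\{\text{all stages in }[t+b,\tau)\text{ are clear}\mid h_t\}\ge\pi:=\eta^b/2 .\tag{5.5}$$

We may assume $t+b<T+\ell$. Let $P'$ be the conditional law obtained when P1 plays $f_k(\cdot,\lambda_k)$ at stages $t,\dots,t+b-1$ and then returns to $\varphi^*$. The gauge and P2's strategy remain the same functions of the history. Since $\varphi^*$ gives every action probability at least $\eta$, we have $P(\cdot\mid h_t)\ge\eta^bP'$.

Let $\tau'$ be the first stage from $t+b$ on which is not a clear stage of rank $k$, or $T+\ell$ if there is none. Under $P'$, (5.4) holds on $[t,\tau')$. Apply Azuma's inequality to $\tilde D_k(t+n)-\tilde D_k(t)-cn$, stopped at $\tau'$. For a constant $c'>0$, outside an event of probability at most $\sum_{n\ge b}e^{-c'n}$,
$$D_k(t+n)\ge-L-2\max_s|\psi_k(s)|+cn/2\qquad\text{for all }b\le n\le\tau'-t .$$

Choose $C$ so that the exceptional probability is at most $1/2$ and the right side exceeds $L$. Outside the exceptional event, $D_k(\tau')>L$. By the definition of $\tau'$, either $\tau'=T+\ell$ or its rank exceeds $k$. Hence $\tau\le\tau'$, and (5.5) follows.

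On the event in (5.5), the interval $[t,\tau)$ contains at most $b$ ambiguous stages. If $\tau<T+\ell$, then by (R) stage $\tau$ is ambiguous, and (5.5) applies again with a higher rank. There are only $N$ ranks. So, from any ambiguous stage, with conditional probability at least $\pi^N$ at most $Nb$ ambiguous stages remain, counting the present one.

Applying this at the $(qNb+1)$-th ambiguous stage, for $q=0,1,\dots$, gives $P(Z>qNb)\le(1-\pi^N)^q$. Therefore
$$EZ\le Nb\,\pi^{-N}=e^{O(L)}=T^{o(1)} .\tag{5.6}$$

**(iv) Drift over a block.** Let $W(t)=\sum_{k\le N}M^kD_k(t)^+$ and
$$\Delta_t=W(t+1)-W(t)-M^{k(t)}\big[\psi_{k(t)}(s_{t+1})-\psi_{k(t)}(s_t)\big].$$
These variables are bounded by a constant. At a clear stage of rank $k$, the terms of $W(t)$ above $k$ vanish, and $D_k(t)>0$. The terms below $k$ lose at most $2\sum_{l<k}M^l\le4M^{k-1}$. By (5.4),
$$E[\Delta_t\mid h_t]\ge cM^k-4M^{k-1}\ge4 .$$

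In $\sum_t\Delta_t$, the $\psi$-terms telescope over each run of constant rank. By (R), there are at most $2Z+1$ runs. Thus, by (5.6),
$$E[W(T+\ell)-W(T)]\ge4\ell-O(1+EZ)\ge2\ell$$
for large $T$. By (5.3), $W(t)=TV(\bar\alpha_t)+o(1)$. This proves (5.2).

**(v) Uniform convergence.** Let $T_1=1$ and $T_{n+1}=T_n+\lfloor T_n^{1/4}\rfloor$. Put $a_n=(T_{n+1}-T_n)/T_n$ and $V_n=V(\bar\alpha_{T_n})$. Then $\sum a_n=\infty$ and $\sum a_n^2<\infty$. Since $V$ is Lipschitz, $V(\bar\alpha_t)$ varies by $O(a_n)$ during the $n$-th block.

Choose $n_0$ so that, from block $n_0$ on, this variation is at most $\Theta$ and (5.2) holds. By Doob's inequality, we may also arrange that the following event has probability above $1-\varepsilon$: the martingale differences $V_{n+1}-E[V_{n+1}\mid h_{T_n}]$ sum to less than $\Theta$ in absolute value over every interval of indices in $[n_0,\infty)$.

Work on this event. By (5.1) and (5.2), the drift of $V_n$ is at least $a_n$ whenever $V_n<32\Theta$. Choose $n_1$ with $\sum_{n_0\le n<n_1}a_n\ge33\Theta$. Since $V\ge0$, we must have $V_n\ge32\Theta$ for some $n\in[n_0,n_1]$.

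Any later excursion below $32\Theta$ starts at $31\Theta$ or above and has positive drift, so it stays above $30\Theta$. Hence $V(\bar\alpha_t)\ge29\Theta$ for all $t\ge T_{n_1}$. By (5.1), this gives (3.1) with $t_0=T_{n_1}$. □

### Proof of Theorem 2

Only the "only if" part needs proof. In each case we reduce to Condition B. Necessity arguments of this kind are known; see [HO5, SP14] for repeated games and [MI10] for stochastic games. We give the versions needed here.

**(a)** Let $\sigma$ approach $Q$. For an open set $U$, define
$$q(U)=\lim_{T\to\infty}\sup_\gamma P_{\sigma,\gamma}\{\bar\alpha_t\in U\text{ for some }t\ge T\}.$$
Let $Q_0$ be the set of points all of whose open neighbourhoods have $q>0$. It is a closed subset of $Q$ and of the unit ball. Any compact set disjoint from $Q_0$ is covered by finitely many open sets with $q=0$. Hence $Q_0$ is non-empty and $\sigma$ approaches it. By Theorem 1, it suffices to show that $Q_0$ satisfies Condition B.

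Let $\alpha\notin Q_0$ have nearest point $y$, at distance $\varrho$, and let $\lambda=(\alpha-y)/\varrho$. Suppose that $w(\lambda)=\langle\lambda,y\rangle+4\kappa$ with $\kappa>0$. As values are state-independent, some $\beta$ has $v_\beta(s,\lambda)\ge\langle\lambda,y\rangle+3\kappa$ for all $s$.

Let P2 play optimally in the games (4.1) for $n$ stages, after any history, and let $x$ be the average payoff over these stages. Telescoping gives $E\langle\lambda,x-y\rangle\ge2\kappa$ for large $n$. Since $|x-y|\le2$, we have $\langle\lambda,x-y\rangle\ge\kappa$ with probability at least $\kappa/2$.

Put $\theta=\min(1/2,\varrho\kappa/4)$ and $y_\theta=y+\theta(x-y)$. On this event,
$$|\alpha-y_\theta|^2\le\varrho^2-2\theta\varrho\kappa+4\theta^2\le\varrho^2-\theta\varrho\kappa ,$$
so $d(Q_0,y_\theta)\ge\theta\kappa/2$.

Let $U$ be the ball of radius $\theta\kappa/8$ about $y$. For every $T$, P2 can bring the average into $U$ at some stage $t\ge T$ with probability at least $q(U)/2$. At the first such stage, let him switch to the above play for $n=\lceil\theta t/(1-\theta)\rceil$ stages. Then $|\bar\alpha_{t+n}-y_\theta|\le\theta\kappa/8+O(1/T)$.

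For all large $T$, the average is therefore at distance at least $\theta\kappa/4$ from $Q_0$ at some stage after $T$, with probability at least $q(U)\kappa/4$. This contradicts the fact that $\sigma$ approaches $Q_0$.

**(b)** Let $S^*$ be the set of states from which $Q$ is approachable, so $z\in S^*$. Call $i$ *safe* at $s\in S^*$ if $p(S^*\mid s,i,j)=1$ for all $j$.

Let $\sigma$ approach $Q$ from some state, and let $h$ be a history which has positive probability under $\sigma$ and some $\gamma$. P2 can produce $h$ with a fixed positive probability and then continue arbitrarily. Deleting the prefix $h$ changes averages by $O(1/t)$. So the continuation of $\sigma$ approaches $Q$ from the last state of $h$. It follows that all such histories end in $S^*$, and that $\sigma$ uses only safe actions after them.

Form a game on $S^*$ by replacing each unsafe action with a copy of a safe one. In this game $Q$ is approachable from every state. Let $\alpha\notin Q$ have projection $y$ and direction $\lambda$. By convexity, an approaching strategy ensures
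$$E\langle\lambda,\bar\alpha_t\rangle\le\langle\lambda,y\rangle+o(1),$$
uniformly in $\gamma$. The discounted payoff is the average of these expectations with weights $\beta^2t(1-\beta)^{t-1}$. Hence $w(\lambda)\le\langle\lambda,y\rangle$ in the new game.

Apply Theorem 1 there, and identify each copy with the safe action it represents. This gives the required feedback in the original game. □

### Proof of Theorem 3

First we check Condition B at $\alpha=(u,v)\notin Q$. If its nearest point is not the origin, that point lies on one axis, and P1 chooses the action whose payoffs lie on that axis. Otherwise $u,v\le0$. P1 then chooses action 1 with probability $q$, where $q|u|=(1-q)|v|$. This gives $E\langle\alpha,A\rangle=-q|u|(\xi+\zeta)\le0$.

Now suppose that $\varphi$ approaches $Q$ with a tolerance satisfying $e_t\ge1$ for large $t$. Let $(X_t,Y_t)=t\bar\alpha_t$. Let $C_i$ be the closure of the set where $\varphi$ gives action $i$ probability at least $1/2$. These two closed sets cover the plane.

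**(i) The sets $C_1$ and $C_2$ meet in every square $(0,\delta)^2$, $0<\delta<1$.** By (3.1), P2 and the gauge cannot make both coordinates of the average exceed a fixed positive constant, at arbitrarily late stages, with probability tending to one.

We first show that $(0,v)\in C_2$ for $0<v<1$. Otherwise action 1 has probability above $1/2$ on a disc about $(0,v)$. Use the exact gauge. The actions $(1,-1)$ and $(-1,1)$ of P2 change $X_t-Y_t$ by $+1$ and $-1$, whatever P1 does. So P2 can keep $X_t-Y_t=-vt+O(1)$, which forces $\bar\alpha_t\to(0,v)$.

From a late stage $T$, let him play $(1,0)$ for $n=\lfloor\theta T\rfloor$ stages, where $\theta>0$ is small and fixed. With probability tending to one, the average stays in the disc and $X$ gains at least $n/4$. Both coordinates of the average are then bounded away from zero, a contradiction. As $C_2$ is closed, it contains $\{0\}\times[0,1]$.

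Suppose next that $C_2$ misses $(0,\delta)^2$. Let P2 play $(0,0)$ until a late stage $T$, and put $n=\lfloor\delta T/2\rfloor$. He then proceeds in two phases.

- For $n$ stages he plays $(0,1)$. The average stays on the vertical axis, so the gauge can show points at which action 2 has probability at least $1/2$.
- For $n$ more stages he plays $(1,0)$. The average stays in $[0,\delta/2]^2$, so the gauge can show points of $(0,\delta)^2$, at which action 1 has probability above $1/2$.

With probability tending to one, $X$ and $Y$ both reach $n/4$. This is again a contradiction. So $C_2$ meets the square, and by symmetry so does $C_1$. The square is connected, and the assertion follows.

**(ii) A trap.** Let $t_1\ge8$ and $0<\delta\le1/t_1$. Choose
$$\alpha^0=(u_0,v_0)\in C_1\cap C_2\cap(0,\delta)^2 .$$
Call $tu_0-X_t$ and $tv_0-Y_t$ the *lags*. P2 plays $(0,0)$ before stage $t_1$. From then on he takes $\xi=1$ when the first lag is positive and $\xi=0$ otherwise, and chooses $\zeta$ likewise from the second lag. Both lags are at most $1$ at stage $t_1$, and they never fall below $-1$.

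From stage $t_1$ on, the gauge *favours* actions 1 and 2 alternately. That is, it shows a point of the open quadrant, within $1/t$ of $\alpha^0$, at which the favoured action has probability at least $1/2$. If both lags are at most $b\ge1$, this reading is permitted provided
$$e_t\ge1+\sqrt2\,b .\tag{5.7}$$
Before $t_1$, and whenever this reading is not permitted, the gauge is exact.

Suppose that lag $i$ is at most $b'\ge1$ at some stage from $t_1$ on, and exceeds $b>b'$ at a later stage $t$. Let $t-n$ be the last stage before $t$ at which it is at most $b'$. The lag rises by at most $\delta<1$ per stage, so it is positive throughout $[t-n,t)$. Each use of action $i$ in this interval therefore adds one to coordinate $i$. Hence
$$n>(b-b')/\delta,\quad\text{and action $i$ is used fewer than }\delta n\le n/8\text{ times in }[t-n,t).\tag{5.8}$$

Consider a fixed interval of length $n\ge4$. By Azuma's inequality, the probability that action $i$ is used fewer than $n/8$ times in it, while its conditional probabilities sum to at least $(n-1)/4$, is at most
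$$e^{-n/512}.\tag{5.9}$$

**(iii) Proof of (a).** Choose $c>0$ and $t_1\ge3000$ such that $e_t\ge c\log t\ge6$ for $t\ge t_1$. Take $\delta=\min(1/t_1,\,c/6144)$ and $b_t=(c\log t)/3$. Then (5.7) holds as long as both lags are at most $b_t$.

If this bound first fails at stage $t$, then (5.8) holds with $b'=1$ and some $n>1024\log t$. Up to that stage, each action was favoured at every second stage. By (5.9), the probability that the bound ever fails is at most
$$2\sum_{t>t_1}\ \sum_{n>1024\log t}e^{-n/512}\le1026\sum_{t>t_1}t^{-2}<\tfrac12 .$$
So $\bar\alpha_t\to\alpha^0\notin Q$ with probability above $1/2$, a contradiction.

**(iv) Proof of (b).** Take $t_1=8$ and $\delta=1/8$. As long as P1 plays the favoured actions, (5.8) shows that the lags are at most $2$. Then (5.7) holds with $e_t=4$. If $\varphi$ is pure on the open quadrant, this continues forever, and $\bar\alpha_t\to\alpha^0$.

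If $\varphi$ is continuous there, both actions have probability $1/2$ at $\alpha^0$. They have probability at least $1/4$ on some closed disc about $\alpha^0$, of radius $\varrho$, inside the open quadrant. With positive probability, P1 plays the favoured actions up to any prescribed stage $t_2$. From $t_2$ on, let the gauge be exact.

For large $t_2$, the average stays in the disc while the lags are at most $\varrho t/2$. By (5.8) with $b'=2$ and by (5.9), the conditional probability that this bound first fails at stage $t$ is exponentially small in $t$. For large $t_2$ these probabilities sum to less than one. With positive probability the average thus stays in the disc forever, a contradiction. □

## 6. Concluding Remarks

Return times in [SS12] ensure that each policy is followed long enough to deliver its average. Here chance does that work. P1 occasionally imitates one policy for $O(L)$ consecutive stages, and this carries the average across an ambiguous layer. Because the balls are ordered, at most $N$ such successes in a row end the ambiguity for the rest of the block. The cost is $e^{O(L)}$ stages, which explains the logarithm in Theorems 1 and 3.

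Two questions remain open. First, the constants in (5.6) are very large. With an exact gauge, we do not know whether every approachable closed set in an irreducible game can be approached by a feedback at a polynomial rate.

Second, Theorem 2 does not cover non-convex targets in games whose values depend on the state. There an approachable set need not contain any set satisfying Condition B. An example is a game with two absorbing states having different constant payoffs, with these two payoffs as the target. A feedback for such games would have to aim at different sets in different states.
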